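# Convergence of a self-adaptive inertial algorithm for generalized split variational inclusion and paramonotone equilibrium problems: a counterexample and two corrected theorems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao, Dong and Huang stated that their self-adaptive inertial algorithm converges strongly to a common solution of a generalized split variational inclusion and a paramonotone equilibrium problem. We show that this statement is false in every infinite-dimensional real Hilbert space, even for the zero bifunction. We then give short proofs of two corrected statements. They assume that a common solution exists, that the bifunction is weakly upper semicontinuous in its first variable and convex and lower semicontinuous in its second, that the selected subgradients satisfy a boundedness condition, and that a slightly strengthened paramonotonicity condition holds. First, the algorithm converges weakly to a common solution, and hence strongly in finite dimensions. Second, after a slowly vanishing anchor term is added, it converges strongly in every real Hilbert space. An example in $\mathbb R^3$ shows that the original paramonotonicity condition does not suffice for the first result.

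**Keywords:** split variational inclusion; equilibrium problem; paramonotonicity; weak convergence; strong convergence; counterexample

**Mathematics Subject Classification:** 47H05, 47J25, 90C33

## 1. Introduction

In what follows, $H_1$ and $H_2$ are real Hilbert spaces, $C\subset H_1$ is nonempty, closed and convex, and $A:H_1\to H_2$ is bounded and linear, with adjoint $A^*$.

The split feasibility problem of Censor and Elfving [2] asks for a point of $C$ that $A$ maps into a given convex set. Moudafi [3] replaced the two sets by zero sets of monotone operators. For finite families of maximal monotone operators $B_i$ on $H_1$ and $D_j$ on $H_2$, this leads to the generalized split variational inclusion problem: find $q\in C$ with

$$0\in B_i(q)\quad(1\le i\le s_1),\qquad 0\in D_j(Aq)\quad(1\le j\le s_2).\tag{1.1}$$

Its solution set is denoted by $\Omega$. Chuasuk et al. [4] gave a weakly convergent inertial method for such inclusions that does not require $\|A\|$.

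The equilibrium problem for $f:C\times C\to\mathbb R$ is to find $p\in C$ with

$$f(p,v)\ge0\quad\text{for all }v\in C.\tag{1.2}$$

Its solution set is denoted by $EP(f)$. Santos and Scheimberg [5] treated paramonotone bifunctions in finite dimensions by an inexact projected subgradient method. Anh and Muu [6], and later Muu and Le [7], combined subgradient steps with Mann iterations.

In 2025, Zhao, Dong and Huang [1] joined the methods of [4] and [5] in order to find a point of

$$\Gamma:=\Omega\cap EP(f).\tag{1.3}$$

Their main result [1, Theorem 3.1] asserts that the iterates converge in norm to a point of $\Gamma$.

Our starting aim was a simpler proof of that theorem. **The theorem is false as stated, so it cannot be proved at full strength.** We establish the following instead.

1. In every infinite-dimensional Hilbert space there are data satisfying all the hypotheses of [1] for which the iterates have no norm-convergent subsequence (Example 3.1). With the printed paramonotonicity condition, convergence to $\Gamma$ can fail even in $\mathbb R^3$ (Example 3.2).
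2. If $\Gamma\neq\emptyset$ and $f$ satisfies the corrected conditions (C1)–(C3) of Section 3, the whole sequence converges weakly to a point of $\Gamma$ (Theorem 3.1). The convergence is strong if $C$ is boundedly compact (Corollary 3.1).
3. Under the same conditions, a slowly vanishing anchor term gives strong convergence in every Hilbert space (Theorem 3.2).

Both theorems follow from one estimate, Lemma 3.1. We use no lemma of [1].

Failure of norm convergence for related iterations goes back to Genel and Lindenstrauss [8], Güler [9] and Hundal [10]. The work closest to Example 3.1 is that of Bauschke and Tung [11], who build a firmly nonexpansive counterexample from a Gaussian curve and an extension theorem. They treat FISTA in [12]. We take the curve and the use of an extension from [11]. Our modification is to prescribe the operator by tangent vectors and to follow an approximate orbit, which accommodates relaxation and inertia.

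The first step in the proof of Theorem 3.1 is the usual quasi-Fejér argument, as in [5–7]. The second uses Opial's uniqueness argument [13], and the third is in the spirit of Alber, Iusem and Solodov [14]. The anchor term is due to Halpern [15]. Viscosity terms were combined with subgradient steps by Maingé [16] and, for equilibrium problems, by Vuong, Strodiot and Nguyen [17]. Theorem 3.2 adapts their approach to the present algorithm.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_C$ for the metric projection. In any real Hilbert space $H$,

$$\|\kappa u+(1-\kappa)v\|^2=\kappa\|u\|^2+(1-\kappa)\|v\|^2-\kappa(1-\kappa)\|u-v\|^2,\tag{2.1}$$

$$\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle.\tag{2.2}$$

We use the following textbook facts [18]. Every monotone subset of $H\times H$ lies in the graph of a maximal monotone operator. If $B$ is maximal monotone and $r>0$, then $J_r^B=(I+rB)^{-1}$ is single-valued and everywhere defined. The map $G=I-J_r^B$ vanishes exactly on the closed convex set $B^{-1}(0)$, and

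$$\|Gx-Gy\|^2\le\langle Gx-Gy,x-y\rangle\qquad(x,y\in H).\tag{2.3}$$

**Lemma 2.1.** With $G$ as above:

(1) If $Gq=0$, then $\langle Gx,x-q\rangle\ge\|Gx\|^2$ for all $x$.

(2) If $x_n\rightharpoonup q$ and $Gx_n\to0$, then $Gq=0$.

(3) The maps $G$ and $I-\kappa G$, for $0\le\kappa\le2$, are nonexpansive.

*Proof.* Part (1) is (2.3) with $y=q$. For (2), put $x=x_n$ and $y=q$ in (2.3). The left side tends to $\|Gq\|^2$ and the right side to $0$. For (3), use the Cauchy–Schwarz inequality for $G$, and for $I-\kappa G$ expand the square and apply (2.3). ∎

The next lemma is also standard. Its second part is due to Xu [19].

**Lemma 2.2.** Let $\varphi_n,\psi_n,E_n\ge0$ and $\sum E_n<\infty$.

(1) If $\varphi_{n+1}\le\varphi_n-\psi_n+E_n$ for large $n$, then $\{\varphi_n\}$ converges and $\sum\psi_n<\infty$.

(2) Suppose that $\varphi_{n+1}\le(1-\sigma_n)\varphi_n+\sigma_n\chi_n+E_n$ for large $n$, where $\sigma_n\in[0,1]$, $\sum\sigma_n=\infty$ and $\limsup\chi_n\le0$. Then $\varphi_n\to0$.

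*Proof.* (1) The nonnegative sequence $\varphi_n+\sum_{k<n}\psi_k+\sum_{k\ge n}E_k$ is eventually nonincreasing.

(2) Fix $\zeta>0$. For large $N$ and all $n>N$, induction gives
$$\varphi_n\le\zeta+\varphi_N\prod_{k=N}^{n-1}(1-\sigma_k)+\sum_{k=N}^{n-1}E_k.$$
Let $n\to\infty$, then $N\to\infty$, then $\zeta\to0$. ∎

## 3. Main results

For $u\in C$ and $\lambda>0$, put
$$\partial_2^\lambda f(u,u)=\{\eta\in H_1:\langle\eta,v-u\rangle+f(u,u)\le f(u,v)+\lambda\ \text{ for all }v\in C\}.$$
The hypotheses of [1] are as follows.

**(A1)** $H_1,H_2,C,A$ are as in Section 1.

**(A2)** All $B_i$ and $D_j$ are maximal monotone.

**(A3)** The bifunction satisfies:

- **(B1)** For $u\in C$, $f(u,u)=0$, $f(u,\cdot)$ is convex and lower semicontinuous, and $f(\cdot,u)$ is convex and upper semicontinuous.
- **(B2)** For each $\lambda>0$, the map $u\mapsto\partial_2^\lambda f(u,u)$ has nonempty values and is bounded on bounded subsets of $C$.
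- **(B3)** For $p\in EP(f)$ and $v\in C$, we have $f(v,p)\le0$, and $f(p,v)=f(v,p)=0$ implies $v\in EP(f)$.

**(A4)** $\Gamma\ne\emptyset$.

Our examples satisfy (A1)–(A4). In our convergence theorems, (A3) is replaced by the following conditions, where $v_n,\eta_n,\lambda_n$ refer to the algorithms below.

- **(C1)** For $u\in C$, $f(u,u)=0$, $f(u,\cdot)$ is convex and lower semicontinuous, and $f(\cdot,u)$ is weakly sequentially upper semicontinuous.
- **(C2)** The sets $\partial_2^\lambda f(u,u)$ are nonempty, and $\{\eta_n:\lambda_n\le1\}$ is bounded whenever $\{v_n\}$ is bounded.
- **(C3)** For $p\in EP(f)$ and $v\in C$, we have $f(v,p)\le0$, with equality only if $v\in EP(f)$.

Condition (C1) drops convexity in the first variable. It asks for weak semicontinuity, which is the form used in Step 3 of the proof in [1].

Condition (C2) follows from (B2), because $\partial_2^\lambda\subset\partial_2^1$ for $\lambda\le1$. The weakening matters: $\partial_2^\lambda f(u,u)$ is stable under adding normal vectors to $C$ at $u$, so (B2), read literally, forces $C=H_1$.

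Condition (C3) follows from (B3) when $f$ is pseudomonotone on all of $C$, that is, when $f(u,v)\ge0$ implies $f(v,u)\le0$. Step 3 of [1] uses this implication, although (B3) does not provide it.

Fix $r>0$ and define the residual
$$R(x)=\max_i\|(I-J_r^{B_i})x\|^2+\max_j\|(I-J_r^{D_j})Ax\|^2.$$

**Algorithm 3.1** (from [1]). Take $u_0,u_1\in H_1$, $\theta\in[0,1)$, $\varepsilon_n\ge0$ and $\beta_n,\lambda_n,\delta_n>0$. Let $\rho_n>\rho>0$ and $0<a<a_n<b<1$. With $\mu_n:=\beta_n/\rho_n$, require
$$\sum\mu_n=\infty,\qquad\sum(\varepsilon_n+\beta_n^2+\mu_n\lambda_n)<\infty,\qquad0<\liminf\delta_n\le\limsup\delta_n<4.$$

*Step 1.* Choose $\alpha_n\in[0,\theta]$ with $\alpha_n\|u_n-u_{n-1}\|\le\varepsilon_n$, and set
$$x_n=u_n+\alpha_n(u_n-u_{n-1}).$$

*Step 2.* Choose $i_n,j_n$ attaining the two maxima in $R(x_n)$, and set
$$d_n=(I-J_r^{B_{i_n}})x_n+A^*(I-J_r^{D_{j_n}})Ax_n,$$
$$\xi_n=\frac{\delta_nR(x_n)}{2\|d_n\|^2},\qquad v_n=P_C(x_n-\xi_nd_n),$$
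with $\xi_n=0$ if $d_n=0$.

*Step 3.* Choose $\eta_n\in\partial_2^{\lambda_n}f(v_n,v_n)$, and set
$$\tau_n=\frac{\beta_n}{\max\{\rho_n,\|\eta_n\|\}},\qquad w_n=P_C(v_n-\tau_n\eta_n).$$

*Step 4.* Set $h_n=a_nu_n+(1-a_n)w_n$ and $u_{n+1}=h_n$.

We have read the misprints $\varepsilon$ and $J_\lambda$ in [1] as $\varepsilon_n$ and $J_r$. That paper also requires $a_n\to\frac12$ and $\alpha_n>0$, and it stops when $d_n=0$. We continue in that case, since $d_n=0$ says nothing about (1.2). Every infinite run of the original method is a run of Algorithm 3.1. Our examples respect both extra requirements and never meet the stopping test.

**Algorithm 3.2.** Fix $g\in H_1$ and $\sigma_n\in(0,1)$ with $\sum\sigma_n=\infty$ and $\sigma_n/\mu_n\to0$. Proceed as in Algorithm 3.1, but in Step 4 set
$$u_{n+1}=\sigma_ng+(1-\sigma_n)h_n.$$

By the Abel–Dini theorem, $\sigma_n=\mu_n/(1+\mu_1+\dots+\mu_n)$ is always an admissible choice.

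The next two lemmas apply to both algorithms and assume (A1), (A2), (A4) and (C1)–(C3). For a fixed $p\in\Gamma$, put
$$\Delta_n=R(x_n)+\|u_n-w_n\|^2,\qquad m_n=\min\{1,-f(v_n,p)\}\in[0,1].$$
Directly from the definitions,
$$\|x_n-u_n\|\le\varepsilon_n,\qquad\tau_n\le\mu_n,\qquad\|w_n-v_n\|\le\tau_n\|\eta_n\|\le\beta_n.\tag{3.1}$$

**Lemma 3.1.** The sequences $\{u_n\}$, $\{v_n\}$ and $\{h_n\}$ are bounded. Given $p\in\Gamma$ and $q\in\Omega$, there are $c,M>0$ and a summable sequence $E_n\ge0$ such that, for large $n$,
$$\|h_n-p\|^2\le\|u_n-p\|^2-c(\Delta_n+\mu_nm_n)+E_n,\tag{3.2}$$
$$\|h_n-q\|^2\le\|u_n-q\|^2+M\mu_n+E_n.\tag{3.3}$$

*Proof.* Let $q\in\Omega$. Lemma 2.1(1) and the Cauchy–Schwarz inequality give
$$\langle d_n,x_n-q\rangle\ge R(x_n),\qquad\|d_n\|^2\le(1+\|A\|^2)R(x_n).$$
Hence, for some $c_0>0$ and all large $n$ with $d_n\ne0$,
$$\|v_n-q\|^2\le\|x_n-q\|^2-\delta_n\Big(1-\frac{\delta_n}4\Big)\frac{R(x_n)^2}{\|d_n\|^2}\le\|x_n-q\|^2-c_0R(x_n).$$
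If $d_n=0$, then $R(x_n)=0$, and the final bound still holds. By the choice of $\eta_n$ and (3.1),
$$\|w_n-q\|^2\le\|v_n-q-\tau_n\eta_n\|^2\le\|v_n-q\|^2+2\tau_nf(v_n,q)+2\mu_n\lambda_n+\beta_n^2.$$
Combine these bounds with (2.1) and $\|x_n-q\|\le\|u_n-q\|+\varepsilon_n$. For large $n$ we obtain
$$\|h_n-q\|^2\le\|u_n-q\|^2-c_1\Delta_n+2(1-a_n)\tau_nf(v_n,q)+\omega_n\max\{1,\|u_n-q\|^2\}.\tag{3.4}$$
Here $c_1=(1-b)\min\{c_0,a\}$, and $\omega_n=2\varepsilon_n+\varepsilon_n^2+2\mu_n\lambda_n+\beta_n^2$ is summable.

Take $q=p$, so that $f(v_n,p)\le0$. Put $M_n=\max\{1,\|g-p\|^2,\|u_n-p\|^2\}$, with $g=p$ for Algorithm 3.1. Since $u_{n+1}$ lies on the segment from $g$ to $h_n$, (3.4) gives $M_{n+1}\le(1+\omega_n)M_n$ for large $n$. Thus $\{u_n\}$ is bounded, and the estimates above show that $\{v_n\}$ and $\{h_n\}$ are bounded too. The last term of (3.4) is therefore summable for every $q\in\Omega$.

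By (C2) and $\rho_n>\rho$, there is $c_2>0$ with $\tau_n\ge c_2\mu_n$ whenever $\lambda_n\le1$. So $\tau_n\ge c_2\mu_n(1-\lambda_n)$ for all $n$, and
$$\tau_nf(v_n,p)\le-\tau_nm_n\le-c_2\mu_nm_n+c_2\mu_n\lambda_n.$$
Inserting this in (3.4) proves (3.2).

Finally, $\{f(v_n,q)\}$ is bounded above. This follows from (C1), because every subsequence of $\{v_n\}$ has a further subsequence converging weakly in $C$. Now (3.4) and $\tau_n\le\mu_n$ give (3.3). ∎

**Lemma 3.2.** Suppose that $u_n\rightharpoonup q$ and $\Delta_n\to0$ along a subsequence. Then $q\in\Omega$. If also $m_n\to0$ along this subsequence, then $q\in\Gamma$.

*Proof.* Along the subsequence, (3.1) and $u_n-w_n\to0$ give $x_n\rightharpoonup q$ and $v_n\rightharpoonup q$. Hence $Ax_n\rightharpoonup Aq$ and $q\in C$. Since $R(x_n)\to0$, Lemma 2.1(2) applies to each $B_i$ and each $D_j$, so $q\in\Omega$.

If $m_n\to0$, then $f(v_n,p)\to0$. Thus $f(q,p)\ge0$ by (C1), and $q\in EP(f)$ by (C3). ∎

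**Theorem 3.1.** Assume (A1), (A2), (A4) and (C1)–(C3). Every sequence $\{u_n\}$ generated by Algorithm 3.1 converges weakly to a point of $\Gamma$.

*Proof.* **Step 1. Some weak cluster point lies in $\Gamma$.** Here $u_{n+1}=h_n$. By (3.2) and Lemma 2.2(1), for each $p\in\Gamma$ the sequence $\{\|u_n-p\|\}$ converges and
$$\sum(\Delta_n+\mu_nm_n)<\infty.$$
In particular $\Delta_n\to0$, so all weak cluster points lie in $\Omega$ by Lemma 3.2.

If $N\subset\mathbb N$ and $\sum_{n\in N}\mu_n=\infty$, then $m_n\to0$ along a subsequence of $N$. Boundedness and Lemma 3.2 therefore give
$$\sum_{n\in N}\mu_n=\infty\quad\Longrightarrow\quad\{u_n\}_{n\in N}\text{ has a weak cluster point in }\Gamma.\tag{3.5}$$
Taking $N=\mathbb N$, we obtain a weak cluster point in $\Gamma$. From now on, $p$ denotes this point.

**Step 2. No other weak cluster point lies in $\Gamma$.** Let $q\ne p$ be any weak cluster point. Put $\ell=\|q-p\|^2$ and $\ell_n=\langle u_n-p,q-p\rangle$. Both $0$ and $\ell$ are cluster values of $\{\ell_n\}$, and
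$$\|u_n-q\|^2-\|u_n-p\|^2=\ell-2\ell_n.\tag{3.6}$$
If $q$ were in $\Gamma$, the left side would converge, which is impossible.

**Step 3. There is no other weak cluster point.** Keep $q$ as in Step 2, and let $N=\{n:\ell_n\ge\ell/2\}$. The point $p$ is not a weak cluster point of $\{u_n\}_{n\in N}$. Step 2 and (3.5) therefore imply $\sum_{n\in N}\mu_n<\infty$.

Take a large $k$ with $\ell_k>3\ell/4$, and let $n>k$ be the first index outside $N$. Then $k,\dots,n-1\in N$. Since $q\in\Omega$, we may sum (3.3) over these indices. With (3.6), this gives
$$\frac\ell2<2(\ell_k-\ell_n)\le M\sum_{j\in N,\,j\ge k}\mu_j+\sum_{j\ge k}E_j+\sup_{j>k}\Big|\|u_j-p\|^2-\|u_k-p\|^2\Big|.$$
The right side tends to $0$ as $k\to\infty$, a contradiction. Hence $u_n\rightharpoonup p$. ∎

**Theorem 3.2.** Assume (A1), (A2), (A4) and (C1)–(C3). Then $\Gamma$ is closed and convex, and every sequence $\{u_n\}$ generated by Algorithm 3.2 converges strongly to $P_\Gamma g$.

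*Proof.* **Step 1. $\Gamma$ is closed and convex.** We use Minty's argument. By (C3), $EP(f)$ is contained in the closed convex set
$$\{q\in C:f(v,q)\le0\text{ for all }v\in C\}.$$
Conversely, let $q$ belong to this set, let $v\in C$, and put $q_t=(1-t)q+tv$ for $0<t<1$. Then
$$0=f(q_t,q_t)\le(1-t)f(q_t,q)+tf(q_t,v)\le tf(q_t,v).$$
Letting $t\to0$ and using (C1) gives $f(q,v)\ge0$. So the two sets coincide. The set $\Omega$ is also closed and convex, and hence so is $\Gamma$.

**Step 2. Convergence.** Let $p=P_\Gamma g$. By (2.2) and (3.2), for large $n$,
$$\|u_{n+1}-p\|^2\le(1-\sigma_n)\|u_n-p\|^2+\sigma_n\chi_n+E_n,$$
where
$$\chi_n=2\langle g-p,u_{n+1}-p\rangle-c(1-\sigma_n)\frac{\Delta_n+\mu_nm_n}{\sigma_n}.$$
By Lemma 2.2(2), it suffices to show that $\limsup\chi_n\le0$.

Suppose not. Pass to a subsequence on which $\chi_n\ge\zeta>0$ and $u_n\rightharpoonup q$. We have $\sigma_n\to0$, because $\mu_n\le\beta_n/\rho\to0$. The inner products in $\chi_n$ are bounded, so $\Delta_n+\mu_nm_n=O(\sigma_n)$ on the subsequence. Hence $\Delta_n\to0$ and $m_n=O(\sigma_n/\mu_n)\to0$, and Lemma 3.2 gives $q\in\Gamma$. Moreover, on the subsequence,
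$$u_{n+1}-u_n=\sigma_n(g-h_n)+(1-a_n)(w_n-u_n)\to0.$$
It follows that $\zeta\le2\langle g-p,q-p\rangle$. The right side is nonpositive because $p=P_\Gamma g$, a contradiction. ∎

**Corollary 3.1.** In Theorem 3.1, suppose also that the bounded closed subsets of $C$ are compact, as they are when $\dim H_1<\infty$. Then $\{u_n\}$ converges strongly to a point of $\Gamma$.

*Proof.* We have $u_n\rightharpoonup p\in\Gamma$. Also $u_n-v_n\to0$, by (3.1) and $\Delta_n\to0$. The sequence $\{v_n\}\subset C$ is relatively compact, so its weak convergence to $p$ is strong. ∎

**Remark 3.1.** The error in Step 5 of the proof in [1] is the passage from (3.30) to (3.31) of that paper. It discards the term
$$\langle w_{n_k}-\bar u,\ P_\Gamma u_{n_k}-u_{n_k}\rangle,$$
which pairs a weakly null sequence with a merely bounded one. Such a product need not tend to zero. The conclusion drawn there is that a subsequence approaches $\Gamma$ in norm, and the first example below contradicts it.

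We finish with two counterexamples to [1, Theorem 3.1]. One parameter choice meeting every requirement of [1] is
$$r=1,\quad\theta=a_n=\tfrac12,\quad\delta_n=2,\quad\rho_n=1,\quad\beta_n=\lambda_n=\tfrac1n,\quad\varepsilon_n=2^{-n-2}.\tag{3.7}$$

**Example 3.1.** Let $H$ be any infinite-dimensional real Hilbert space. Take $H_1=H_2=C=H$, $A=I$, $s_1=s_2=1$, $D_1=0$ and $f=0$.

*There is a maximal monotone operator $B_1=B$ with $0\in B(0)$ and the following property. For any parameters allowed in Algorithm 3.1 with $\delta_n\le4$ for all $n$, such as (3.7), there is a starting point $u_0=u_1$ from which every run has $d_n\ne0$ and $\operatorname{dist}(u_n,\Gamma)\ge3/4$ for all $n$, and has no norm-convergent subsequence.*

These data satisfy both (A1)–(A4) and (C1)–(C3), with $\Gamma=B^{-1}(0)$.

*Proof.* **Step 1. The operator.** Identify a closed subspace of $H$ with $L^2(\mathbb R)$. Following [11], consider the smooth curve
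$$\gamma(t)=(2/\pi)^{1/4}e^{-(\,\cdot\,-t)^2}.$$
It satisfies $\gamma(t)\rightharpoonup0$ as $t\to\infty$, and
$$\langle\gamma(s),\gamma(t)\rangle=K(t-s),\qquad K(t)=e^{-t^2/2}.$$
Differentiating this identity gives $\langle\gamma(s),\gamma'(t)\rangle=K'(t-s)$ and
$$\|\gamma\|=\|\gamma'\|=1,\qquad\|\gamma''\|=\sqrt3,\qquad\langle\gamma,\gamma'\rangle=\langle\gamma',\gamma''\rangle=0.$$
The set $\{(0,0)\}\cup\{(\gamma(t),-e^{-t}\gamma'(t)):t\ge0\}$ is monotone, because $\langle\gamma,\gamma'\rangle=0$ and
$$\langle\gamma(t)-\gamma(s),\,e^{-s}\gamma'(s)-e^{-t}\gamma'(t)\rangle=(e^{-s}-e^{-t})(t-s)K(t-s)\ge0.$$
Let $B$ be a maximal monotone extension of this set.

If $0\in B(q)$, monotonicity gives $\langle q,\gamma'(t)\rangle\ge0$ for $t\ge0$. Thus $\langle q,\gamma(t)\rangle$ is nondecreasing with limit $0$, and so is nonpositive. Consequently
$$\operatorname{dist}(\gamma(t),\Gamma)\ge1\qquad(t\ge0).\tag{3.8}$$

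**Step 2. The iteration.** Put
$$G=I-J_r^B,\qquad\kappa_n=(1-a_n)\delta_n/2,\qquad T_n=I-\kappa_nG.$$
Then $\inf\kappa_n>0$ and $\kappa_n\le2$, so $T_n$ is nonexpansive. For our data, $\eta_n=0$ and $d_n=Gx_n$, and therefore
$$u_{n+1}=a_nu_n+(1-a_n)\big(I-\tfrac{\delta_n}2G\big)x_n.$$
By Lemma 2.1(3),
$$\|u_{n+1}-T_nu_n\|\le\iota_n:=\|x_n-u_n\|.\tag{3.9}$$

**Step 3. An approximate orbit.** Let $\Phi(t)=\gamma(t)-re^{-t}\gamma'(t)$. By construction, $J_r^B\Phi(t)=\gamma(t)$, so $G\Phi(t)=-re^{-t}\gamma'(t)$.

Choose $L\ge1$ with $\sum_{k>L}\varepsilon_k\le1/8$. Then choose $t_1\ge0$ so large that $\nu:=re^{-t_1}$ satisfies $13\cdot3^{L-1}\nu\le1/8$. Define
$$t_{n+1}=t_n+\kappa_nre^{-t_n}.$$
The increments are at most $2\nu\le1$, and $t_n\to\infty$ because $\inf\kappa_n>0$. We have
$$T_n\Phi(t_n)=\Phi(t_n)+(t_{n+1}-t_n)\gamma'(t_n).$$
Since $\Phi'(t)=\gamma'(t)+re^{-t}(\gamma'(t)-\gamma''(t))$, for $t\in[t_n,t_{n+1}]$ we get
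$$\|\Phi'(t)-\gamma'(t_n)\|\le\sqrt3\,(t_{n+1}-t_n)+2re^{-t}\le(2\sqrt3\,e+2)re^{-t}\le12re^{-t}.$$
Integration gives
$$\sum_{n\ge1}\|\Phi(t_{n+1})-T_n\Phi(t_n)\|\le12\nu.\tag{3.10}$$

**Step 4. The iterates follow this orbit.** Start at $u_0=u_1=\Phi(t_1)$, and put $S_n=\sum_{k=1}^n\iota_k$, so that $S_0=S_1=0$. By (3.9), (3.10) and nonexpansiveness,
$$\|u_n-\Phi(t_n)\|\le12\nu+S_{n-1}.$$
Hence $\|Gu_n\|\le13\nu+S_{n-1}$, and
$$\iota_{n+1}\le\|u_{n+1}-u_n\|\le\iota_n+2\|Gu_n\|\le26\nu+2S_n.$$
Thus $S_{n+1}+13\nu\le3(S_n+13\nu)$. Use this for $n<L$, and use $\iota_k\le\varepsilon_k$ for $k>L$. For every $n$, we obtain
$$\max\{\|u_n-\gamma(t_n)\|,\|x_n-\gamma(t_n)\|\}\le13\nu+S_n\le13\cdot3^{L-1}\nu+\sum_{k>L}\varepsilon_k\le\tfrac14.$$

By (3.8), both $u_n$ and $x_n$ are at distance at least $3/4$ from $\Gamma$. In particular, $d_n=Gx_n\ne0$. Finally, $\langle u_n,\gamma(t_n)\rangle\ge3/4$ while $\gamma(t_n)\rightharpoonup0$, so no subsequence of $\{u_n\}$ converges in norm. ∎

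**Example 3.2.** Condition (C3) cannot be replaced by (B3) in Theorem 3.1 or Corollary 3.1.

Let $H_1=H_2=C=\mathbb R^2\times\mathbb R$, with points written $u=(\hat u,\check u)$, and let $Q$ be the rotation of $\mathbb R^2$ through a right angle. Take $A=I$, $s_1=s_2=1$, $D_1=0$, $B_1u=(0,\check u)$ and
$$f(u,v)=\max\{\langle\hat v,\hat v-\hat u\rangle,0\}+\langle Q\hat u,\hat v\rangle.$$

This bifunction is continuous, convex in each variable and zero on the diagonal, so (B1) and (C1) hold. The set $\partial_2^\lambda f(u,u)$ contains $(Q\hat u,0)$, and its elements have norm at most $\lambda+\max_{\|v-u\|=1}f(u,v)$. This gives (B2) and (C2).

If $\hat u\ne0$ and $\hat v=\hat u-\frac12Q\hat u$, then $f(u,v)=-\frac14\|\hat u\|^2<0$. If $\hat p=0$, then $f(p,v)=\|\hat v\|^2$ and $f(v,p)=0$ for all $v$. Hence $EP(f)=\{p:\hat p=0\}$, condition (B3) holds, and $\Gamma=\{0\}$.

Use the parameters (3.7), start from $u_0=u_1=((1,0),1)$, and choose $\eta_n=(Q\hat v_n,0)$. The iteration becomes
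$$\hat u_{n+1}=\big(I-\tfrac{\tau_n}2Q\big)\hat x_n+\tfrac12(\hat u_n-\hat x_n),\qquad\check u_{n+1}=\tfrac12\check u_n+\tfrac14\check x_n.$$
Inductively $\check u_n>0$, provided that at each step we choose an admissible $\alpha_n>0$ small enough to make $\check x_n>0$. Then $d_n=(0,\check x_n/2)\ne0$ for all $n$.

Since $Q\hat x_n\perp\hat x_n$,
$$\|\hat u_{n+1}\|\ge\|\hat x_n\|-\tfrac12\varepsilon_n\ge\|\hat u_n\|-\tfrac32\varepsilon_n.$$
As $\sum\varepsilon_n=1/4$, we get $\|\hat u_n\|\ge5/8$ for all $n$. Thus no cluster point of $\{u_n\}$ lies in $\Gamma$. ∎

## 4. Conclusions

The strong convergence theorem of [1] fails for two independent reasons. Its algorithm need not converge in norm in infinite dimensions, and its paramonotonicity hypothesis is too weak even in $\mathbb R^3$.

Under (A1), (A2), (A4) and (C1)–(C3), the algorithm converges weakly to a common solution, and strongly when $C$ is boundedly compact. Example 3.1 shows that these hypotheses alone give strong convergence in no infinite-dimensional space. Adding the anchor term of Algorithm 3.2 restores it under the same hypotheses. Neither theorem requires knowledge of $\|A\|$ or the condition $a_n\to\frac12$.
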